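# Testing Large-Scale Poisson DAG Models without Sparsity: $p^{\Theta(\log\log p)}$ Samples for Rates in a Fixed Positive Interval

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many observational samples are needed to check that a proposed Poisson directed acyclic graphical (DAG) model on $p$ nodes is correct. We assume only that the data come from some Poisson DAG model whose rates lie in a known interval $[a,b]$ with $a>0$. The ordering is unknown, the rate functions are arbitrary, and a node may have any number of parents. Learning such models takes exponentially many samples. We prove that the worst-case sample complexity of testing them, at any fixed total variation distance, is $p^{\Theta(\log\log p)}$. It drops to $\Theta(p)$ when the true and proposed models share a known ordering. The test remains valid when the rates also depend on arbitrary hidden variables, and it then bounds both the confounding and the error in every causal mechanism. For estimating Kullback–Leibler divergence or entropy, we also find the exact constant in the exponent. The upper bounds use factorial moments of order about $\log p$. The testing lower bound uses a Poisson DAG in which a function of the counts can pass for their hidden cause.

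## 1 Introduction

Multivariate counts arise in neuroscience and systems biology, where one often wants to know which variables drive which. Park and Raskutti [1] introduced Poisson DAG models for this purpose and showed that overdispersion identifies the graph without knowledge of the rate functions. Their guarantee for recovering the ordering requires $n=\Omega((\log p)^{5+d})$ samples, where $d$ is the degree of the moralized graph, and a lower bound on the overdispersion caused by a missing parent. Later work treats other families [2], log-linear rates [3, 4] and semiparametric models [5].

These guarantees leave three difficulties for someone who has fitted a model. (1) The true network may be neither sparse nor log-linear, and then it may be impossible to learn. (2) The fitted ordering may be wrong, so that a node is predicted well only because its descendants are used as predictors. (3) Hidden variables may be present, and they also produce overdispersion [6]. We ask whether the fitted model can still be *checked*. For general Bayesian networks, tests need a number of samples exponential in the in-degree [7, 8, 9], and observational data cannot confirm causal directions.

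We show that Poisson DAG models with rates in a fixed interval $[a,b]$, $a>0$, can be checked despite all three difficulties, and we determine the cost. The table gives worst-case sample sizes at fixed accuracy, with no bound on degrees. Here $\rho=(\sqrt b+\sqrt a)/(\sqrt b-\sqrt a)$.

| Task | Samples |
|---|---|
| Testing a candidate, common known ordering | $\Theta(p)$ |
| **Testing a candidate, unknown ordering** | $p^{\Theta(\log\log p)}$ |
| Estimating divergence from a candidate, or entropy | $p^{(1+o(1))\log\log p/\log\rho}$ |
| Learning the distribution to small constant error | $e^{\Omega(p)}$ |

Testing is therefore far easier than learning. Yet no polynomial sample size suffices, and the unknown ordering is the reason.

Several tools come from earlier work. Poisson mixtures are identifiable [10]. Estimating a functional by polynomial approximation, with a lower bound from moment matching, is the method of [11, 12, 13]. Our entropy identity is a Poisson counterpart of the fact that all Gaussian DAG models with a given common error variance, the class of [14], have the same entropy. Hellinger distance is localized to single nodes in [7]. The testing lower bound adapts bits-back coding [15], information-spectrum random number generation [16] and the square-root effect of covert communication [17]. To our knowledge, the construction that combines them and the resulting sample complexities are new.

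Section 2 defines the models. Section 3 shows which errors of a candidate are identifiable. Section 4 gives the test and the matching lower bounds. Our results are theoretical, and we report no experiments.

## 2 Poisson DAG Models

Let $f_\lambda$ be the Poisson probability mass function on $\mathbb N=\{0,1,\dots\}$. Fix $0<a<b$, and put
$$m=\tfrac{a+b}2,\qquad r=\tfrac{b-a}2,\qquad \phi(\lambda)=\lambda\log\lambda .$$
Constants $c,C>0$ depend only on $a,b$ and may change from line to line. We write TV for total variation distance and KL for Kullback–Leibler divergence.

The class $\mathcal P_p$ consists of the laws
$$P(x)=\prod_{j=1}^p f_{\lambda_j(x_{\mathrm{Pa}(j)})}(x_j),\qquad x\in\mathbb N^p, \tag{1}$$
where the parent sets come from any DAG and the $\lambda_j$ are any functions with values in $[a,b]$.

The larger class $\mathcal H_p$ allows a hidden variable $U$ on an arbitrary space. Given $U=u$, the vector $X$ follows a model $P_u\in\mathcal P_p$, whose rate functions and graph may both depend measurably on $u$. We write $P$ for the law of $X$ and $\lambda_j$ for the random rate of node $j$. The mutual information $I(U;X)$ measures the total influence of the hidden variable.

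A *candidate* is a known model $Q\in\mathcal P_p$. We label its nodes so that $1,\dots,p$ is an ordering for it, and we denote its rates by $g_j=g_j(X_1,\dots,X_{j-1})$. The true ordering may be different.

To see why $\mathcal P_p$ is hard to learn, let the first $p-1$ nodes be independent with law $f_m$, and call their value the *key*. For each key, toss a coin to decide whether the last node has rate $a$ or $b$. Two independent keys agree with probability at most $e^{-cp}$. After $e^{cp/2}$ samples, almost all probability still lies on unseen keys, about whose coins the data say nothing. Every estimator therefore has expected TV error bounded below by a positive constant.

## 3 Identifiability

We begin with two nodes. Suppose that $X_1\sim f_{\lambda_1}$ and $X_2\mid X_1\sim f_{\lambda_2(X_1)}$, and let $h(\lambda)$ be the entropy of $f_\lambda$. Then
$$H(X_1,X_2)=h(\lambda_1)+\mathbb E\,h(\lambda_2(X_1)).$$
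The overdispersion of $X_2$ gives the variance of its rate. Writing $(x)_i=x(x-1)\cdots(x-i+1)$, we also have $\mathbb E(X_2)_i=\mathbb E\lambda_2^i$ for every $i$. The marginal of $X_2$ thus gives the whole law of its rate. Consequently the two marginals determine the joint entropy, whichever way the edge points.

For a general model in $\mathcal H_p$, let $\nu_j$ be the law of $\lambda_j$. Define $\Delta_0=0$ and
$$\Delta_t=\sum_{j\le t}\mathbb E\log\frac{f_{\lambda_j}(X_j)}{f_{g_j}(X_j)},\qquad \Delta^*=\max_{t\le p}\Delta_t .$$

**Theorem 3.1.** *For every model in $\mathcal H_p$ and every candidate $Q\in\mathcal P_p$, the following hold.*

*(i) The marginal of $X_j$ determines $\nu_j$, and*
$$I(U;X)=H(X)-\sum_j\int h\,d\nu_j,$$
$$\Delta_t=\sum_{j\le t}\Big(\int\phi\,d\nu_j-\mathbb E[X_j\log g_j+X_j-g_j]\Big). \tag{2}$$
*In particular, both quantities depend on the true model only through the law of $X$.*

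*(ii) Each $\Delta_t$ is nonnegative, and $\Delta_p=\mathrm{KL}(P\|Q)+I(U;X)$.*

*(iii) For every node, $\mathbb E(\lambda_j-g_j)^2\le C(\Delta_{j-1}+\Delta_j)$.*

All proofs are in the supplementary material. If $P=Q$, then (i) gives $\Delta^*=0$, and (iii) gives $\lambda_j=g_j$ almost surely. So a model in $\mathcal P_p$ is identifiable even among models with hidden variables.

A small $\Delta^*$ also controls interventions. Setting $X_I=x_I$ multiplies probabilities under $P_u$ by at most $B=\prod_{i\in I}\max_{\lambda\in[a,b]} f_\lambda(x_i)^{-1}$. Moreover, $|\log(f_\lambda(x)/f_g(x))|\le C(1+x)|\lambda-g|$. By (iii), Cauchy–Schwarz and convexity, the divergence of the true interventional law from the candidate's is at most $CBp\sqrt{\Delta^*}$.

## 4 Algorithm

The only term of (2) that is not the mean of an observed quantity is $\int\phi\,d\nu_j$. Let $\phi_k(\lambda)=\sum_{i\le k}b_i\lambda^i$ be the degree-$k$ truncation of the Chebyshev series of $\phi$ on $[a,b]$. We estimate $\int\phi_k\,d\nu_j$ by factorial moments, which leads to the score
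$$s_j(X)=\sum_{i\le k}b_i\,(X_j)_i-X_j\log g_j-X_j+g_j. \tag{3}$$
For $k=2$, the first sum uses the same two moments as an overdispersion score.

> **Algorithm 1: Factorial moment test**
>
> **Input:** $n$ samples, a candidate $Q$ and a tolerance $\varepsilon>0$.
>
> **Step 1.** Set $k=\max\{2,\lceil\log(8rp/\varepsilon)/\log\rho\rceil\}$.
>
> **Step 2.** Compute the sample mean $\hat s_j$ of (3) for each node, and set $\hat\Delta_t=\sum_{j\le t}\hat s_j$.
>
> **Step 3.** Accept $Q$ if $\max_t\hat\Delta_t\le\varepsilon/2$, and reject it otherwise.

### 4.1 Computational Complexity

The coefficients $b_i$ take $O(k^2)$ arithmetic operations. The test then uses $np$ evaluations of the candidate's rate functions and $O(npk)$ further operations. It does not search over graphs or fit regressions.

### 4.2 Statistical Guarantees

**Assumption 4.1.**

(A1) The samples are independent draws from a model in $\mathcal H_p$, with $0<a<b$ known.

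(A2) The candidate $Q\in\mathcal P_p$ is chosen independently of these samples.

There is no sparsity, faithfulness or minimum-signal condition. Condition (A2) allows $Q$ to be fitted by any method on separate data. The conditional Poisson law in (A1) is assumed, and the algorithm does not test it.

**Theorem 4.2** (Validity of the test). *Under Assumption 4.1, if $n\ge C^kk!$, then with probability at least $0.9$,*
$$\max_t|\hat\Delta_t-\Delta_t|\le\varepsilon/4 .$$
*On this event, Algorithm 1 accepts if $\Delta^*\le\varepsilon/4$, and acceptance implies*
$$\mathrm{KL}(P\|Q)+I(U;X)<\varepsilon,\qquad \max_j\mathbb E(\lambda_j-g_j)^2\le C\varepsilon .$$
*As $L=\log(p/\varepsilon)\to\infty$, we have $\log(C^kk!)=(1+o(1))L\log L/\log\rho$.*

The sample size depends only on $p/\varepsilon$. At a fixed tolerance per node, it does not grow with $p$.

The factor $k!$ is the price of estimating a $k$th factorial moment. One might expect a test that uses the joint distribution more fully to avoid it. Our main result shows that no test can.

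Let $n^*(p,\varepsilon)$ be the least $n$ such that every $Q\in\mathcal P_p$ has a test on $n$ samples with the following property. It accepts with probability at least $2/3$ under $Q$, and it rejects with probability at least $2/3$ under every $P\in\mathcal P_p$ with $\mathrm{TV}(P,Q)\ge\varepsilon$.

**Theorem 4.3** (Sample complexity of testing). *Fix $0<a<b$ and $\varepsilon\in(0,1)$. For large $p$,*
$$c\,\log p\,\log\log p\ \le\ \log n^*(p,\varepsilon)\ \le\ (1+o(1))\,\frac{\log p\,\log\log p}{\log\rho}.$$
*If the rates may instead range over $[0,b]$, then $n^*(p,\varepsilon)\ge\exp(p^c)$ for large $p$.*

The lower bound needs no hidden variables in the alternatives. It is a worst case over candidates, and the candidate we construct is not sparse. We do not determine the constant in its exponent. The last statement shows that the upper bound requires $a>0$.

The construction also shows how close a confounded model can come to an unconfounded one.

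**Corollary 4.4.** *Fix $0<a<b$. The infimum of $\mathrm{TV}(P,Q)$ over $Q\in\mathcal P_p$ and models in $\mathcal H_p$ with $I(U;X)\ge1$ is $p^{-\Theta(\log\log p)}$.*

Finally, we compare testing with two neighboring problems.

**Theorem 4.5.** *Fix $0<a<b$ and $\varepsilon\in(0,1)$, and let $p\to\infty$.*

*(i) If the alternatives in the definition of $n^*$ must also have ordering $1,\dots,p$, the sample complexity is $\Theta(p)$.*

*(ii) The least $n$ that suffices to estimate $\mathrm{KL}(P\|Q)$ within $\varepsilon$, with probability $2/3$, for every known $Q$ and unknown $P$ in $\mathcal P_p$, satisfies*
$$\log n=(1+o(1))\,\frac{\log p\,\log\log p}{\log\rho}.$$
*The same holds for estimating the entropy of $P$.*

# Supplementary Material

## A Proof of Theorem 3.1

(i) Given $U$ and the true predecessors of node $j$, the law of $X_j$ is $f_{\lambda_j}$. Hence $\mathbb E(X_j)_i=\int\lambda^i\,d\nu_j$ for all $i$, and these moments determine a measure on $[a,b]$. For each $u$, apply the entropy chain rule in an ordering of $P_u$. Averaging gives $H(X\mid U)=\sum_j\int h\,d\nu_j$, which is the first identity. Equation (2) follows from
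$$\log\frac{f_\lambda(x)}{f_g(x)}=x\log\lambda-x\log g-\lambda+g,$$
together with $\mathbb E[X_j\log\lambda_j]=\mathbb E\phi(\lambda_j)$ and $\mathbb E\lambda_j=\mathbb EX_j$.

(ii) Let $P_u^t$ use the rates $g_j$ for $j\le t$ and the rates of $P_u$ for $j>t$. This is a Poisson DAG model: order its nodes as $1,\dots,t$, followed by the others in an ordering of $P_u$. Put $D_t(u)=\mathrm{KL}(P_u\|P_u^t)$. The factors with $j>t$ cancel, so $\Delta_t=\mathbb ED_t(U)\ge0$. Since $P_u^p=Q$,
$$\Delta_p=\mathbb E\,\mathrm{KL}(P_U\|Q)=I(U;X)+\mathrm{KL}(P\|Q).$$

(iii) Write $d_H^2(A,B)=\sum_x(\sqrt{A(x)}-\sqrt{B(x)})^2$, and recall that $d_H^2\le\mathrm{KL}$. The ordering just given for $P_u^{j-1}$ is also an ordering for $P_u^j$, and the two models differ only at node $j$. Summing out the nodes after $j$ in this ordering gives
$$d_H^2(P_u^{j-1},P_u^j)=\mathbb E_{P_u^{j-1}}\,d_H^2(f_{\lambda_j},f_{g_j})\ge c\,\mathbb E_{P_u^{j-1}}(\lambda_j-g_j)^2,$$
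because $d_H^2(f_\lambda,f_g)=2-2e^{-(\sqrt\lambda-\sqrt g)^2/2}$. By the triangle inequality through $P_u$, the left side is at most $2D_{j-1}(u)+2D_j(u)$.

For $0\le\psi\le b^2$ we have $\mathbb E_A\psi\le2\mathbb E_B\psi+2b^2d_H^2(A,B)$. Apply this with $A=P_u$, $B=P_u^{j-1}$ and $\psi=(\lambda_j-g_j)^2$, and average over $u$. ∎

## B Proof of Theorem 4.2

The following proposition serves both the upper and the lower bounds. It allows $a=0$, in which case $\rho=1$ and $\phi(0)=0$.

**Proposition B.1.** *Let $0\le a<b$ and $k,K\ge2$.*

*(i) We have $|\phi-\phi_k|\le r\rho^{-k}$ on $[a,b]$, and $\sum_i|b_i|\le C^k$.*

*(ii) There are lists $\alpha_1,\dots,\alpha_K$ and $\beta_1,\dots,\beta_K$ in $[a,b]$, with equal averages, such that*
$$\gamma:=\frac1K\sum_l\big(\phi(\beta_l)-\phi(\alpha_l)\big)\ge\frac{4r}{K^3\rho^K},$$
$$\mathrm{TV}\Big(\frac1K\sum_lf_{\alpha_l},\ \frac1K\sum_lf_{\beta_l}\Big)\le\frac{(2r)^K}{K!}.$$

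By (2), (3) and part (i), the bias of each $\hat\Delta_t$ is at most $pr\rho^{-k}\le\varepsilon/8$.

For $Y\sim f_\lambda$ with $\lambda\le b$,
$$\mathbb E\big[(Y)_i^2\big]=\sum_{l\le i}\binom il^2\,l!\,\lambda^{2i-l}\le C^i\,i!.$$
Hence $\mathbb Es_j^2\le C^kk!$, and
$$\mathbb E\sum_j|\hat s_j-\mathbb Es_j|\le p\sqrt{C^kk!/n}.$$
Since $p/\varepsilon\le\rho^k/(8r)$, the right side is at most $\varepsilon/80$ if the constant in the theorem is large enough. By Markov's inequality, the sum is at most $\varepsilon/8$ with probability $0.9$. This bounds all the $\hat\Delta_t$ simultaneously. Acceptance then gives $\Delta^*\le3\varepsilon/4$, and Theorem 3.1 applies. The last claim is Stirling's formula. ∎

### B.1 Proof of Proposition B.1

Write $\lambda=m+r\cos t$. Since $\rho+\rho^{-1}=2m/r$, we have $\lambda=\frac{r\rho}2|1+\rho^{-1}e^{\mathrm it}|^2$. For $a>0$ this gives
$$\log\lambda=\log\frac{r\rho}{2}+2\sum_{i\ge1}\frac{(-1)^{i+1}}{i\rho^i}\cos it .$$
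Multiplying by $m+r\cos t$ yields $\phi(\lambda)=\sum_ic_i\cos it$, where
$$c_i=(-1)^i\,r\rho^{-i}\Big(\frac{\rho}{i(i-1)}-\frac1{\rho\, i(i+1)}\Big)\qquad(i\ge2).$$
The formula extends to $a=0$ by continuity. Therefore
$$\frac{2r}{i^3\rho^{i}}\le(-1)^ic_i\le\frac{r\rho^{1-i}}{i(i-1)}.$$
Summing over $i>k$ proves the approximation bound. By the three-term recurrence, the monomial coefficients of the $i$th Chebyshev polynomial on $[a,b]$ have absolute sum at most $C^i$. This proves (i).

For (ii), take the values of $\lambda$ at the angles $2\pi l/K$ and at the angles $(2l+1)\pi/K$, for $1\le l\le K$. The two averages of $\cos it$ differ by $2$ if $i$ is an odd multiple of $K$, and agree otherwise. So the lists have equal moments of all orders below $K$. Their averages of $\phi$ differ by $2\sum_{l\text{ odd}}c_{lK}$. These terms share one sign, so naming the lists suitably gives $\gamma\ge2|c_K|$.

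Finally, $\partial_\lambda f_\lambda(x)=f_\lambda(x-1)-f_\lambda(x)$, so
$$\|\partial_\lambda^if_\lambda\|_1\le2^i. \tag{4}$$
Expand $f_\lambda$ around $m$ to degree $K-1$. The polynomial parts of the two mixtures cancel, and each remainder has $\ell_1$ norm at most $(2r)^K/K!$. ∎

## C Proof of Theorem 4.3 and Corollary 4.4

Pinsker's inequality turns $\mathrm{TV}\ge\varepsilon$ into $\mathrm{KL}\ge2\varepsilon^2$, so the upper bound follows from Theorem 4.2.

For the lower bound, we build a Poisson DAG that computes a random string from its own counts. We arrange that almost the same joint law arises when the string is drawn first and the counts are generated from it, block by block in reverse.

**Conventions.** In this section $0\le a<b$. Let $K$ be a large power of two, and put $S=K^3\rho^K$. A quantity is *moderate* if it is at most $S^C$, and *negligible* if it is at most $C^KK^{-K}$. A moderate multiple of a negligible quantity is negligible. So are $C^K/K!$ and $e^{-cK^2}$. All bounds below are uniform over the state laws and parameters involved.

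A law on $\mathbb N^T$ is *pure* if each coordinate, given the earlier ones, is Poisson with rate in $[a,b]$. It is *mixed* if each of these conditionals is a mixture of such Poisson laws. A convex combination of mixed laws is mixed, because its conditionals are convex combinations of theirs.

Let $\sigma,\sigma'$ be laws on finite sets of *states*. A *move* from $\sigma$ to $\sigma'$ of length $T\ge0$ consists of pure laws $Q_s$ and mixed laws $P_{s'}$ on $\mathbb N^T$, and a deterministic map $F$, with this property:

> If $s\sim\sigma$ and $x\sim Q_s$, then the law of $(F(s,x),x)$ is within negligible TV distance of $\sigma'(s')P_{s'}(x)$.

We say that $s$ *emits* $Q_s$. In words, the new state is computed from the block $x$, but the block could also have been generated from the new state.

We say that $\sigma$ has an *$N$-bit pool of mass $\delta$* if its states include the strings $\{0,1\}^N$, each with probability $\delta2^{-N}$. We need two kinds of moves.

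**Proposition C.1** (Expansion). *There is a moderate $N_0\ge K$ such that, for every $N\ge N_0$, a move of moderate length replaces an $N$-bit pool by an $(N+1)$-bit pool of the same mass. Other states keep their masses.*

**Proposition C.2** (Splitting). *Let $\xi=1/N_0$. There is a moderate $\ell$ with the following property. Suppose that $\sigma$ has an $(N+\ell)$-bit pool of mass $\delta$. Let $\mathcal A$ consist of $2^i\le2^{N_0}$ equally likely states outside the pool, of total mass $w>0$. Let $\theta\in(0,1)$ satisfy $\theta w\le\delta$. Then a move of moderate length does the following:*

- *It replaces each $s\in\mathcal A$ by states $(s,0)$ and $(s,1)$, of masses $(1-\theta)\sigma(s)$ and $(1+\xi)\theta\sigma(s)$.*
- *It replaces the pool by an $N$-bit pool of mass $\delta-\xi\theta w$.*
- *It leaves the masses of other states unchanged.*

**Step 1: growing the pool.** Let $\sigma_\delta$ consist of an $N_0$-bit pool of mass $\delta$ and one *idle* state of mass $1-\delta$. One *round* applies the following moves to $\sigma_\delta$.

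1. Expand the pool to $N_0+(N_0+1)\ell$ bits.
2. Split the idle state with $\theta=\delta/4$. Its first part remains idle, and we call its second part *new*.
3. Split all the new states, $N_0$ times in succession, with $\theta=1/(2+\xi)$. Both parts count as new, and they have equal mass.
4. There are now $2^{N_0}$ equally likely new states and an $N_0$-bit pool. Merge them along a bijection, which is a move of length zero.

We check the condition $\theta w\le$ (pool mass) for the splits. It is immediate in item 2. Each split in item 3 multiplies the mass of the new states by at most $1+\xi/2$. That mass therefore never exceeds
$$(1+\xi)(1+\xi/2)^{N_0}\,\delta/4\le\delta/2 .$$
The pool and the new states together have mass at least $\delta$. So the pool always has mass at least $\delta/2$, and every split is allowed.

The round ends at $\sigma_{\delta'}$ with $\delta'=\delta+\delta(1-\delta)/4$. It multiplies the odds $\delta/(1-\delta)$ by $(5-\delta)/(4-\delta)\ge5/4$.

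Start from the idle state with probability one. This law is negligibly far from $\sigma_\delta$ with $\delta=K^{-K}$, so a move of length zero reaches it. After $O(K\log K)$ rounds, $1-\delta\le K^{-K}$. One more move of length zero then reaches the uniform law on $\{0,1\}^{N_0}$. The number of moves and their total length are moderate.

**Step 2: reversing the blocks.** Let the state laws be $\sigma^0,\sigma^1,\dots$. Run the moves forward from the idle state, producing blocks $B_1,B_2,\dots$ and states $s_1,s_2,\dots$. Each state is a function of the blocks so far. The concatenated counts $Y$ therefore have a Poisson DAG law $Q^\circ$, and the final state is a function $\Phi(Y)$.

We claim that the law of $(s_i,B_1,\dots,B_i)$ is within the sum of the first $i$ errors of an *ideal* law. Under the ideal law, $s_i\sim\sigma^i$, and given $s_i$ the counts are mixed in the order $B_i,B_{i-1},\dots,B_1$. The order inside each block is unchanged.

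Suppose that the claim holds for $i-1$, and replace the law of $(s_{i-1},B_1,\dots,B_{i-1})$ by its ideal version. Applying the next move does not increase TV distance. The earlier blocks are independent of $(s_i,B_i)$ given $s_{i-1}$. We may therefore draw $(s_i,B_i)$ first, then $s_{i-1}$ from its conditional law (chosen arbitrarily where undefined), and then the earlier blocks. Given $(s_i,B_i)$, those blocks follow a convex combination of mixed laws, which is mixed. Now replace the law of $(s_i,B_i)$ by the one in the definition of a move. This costs one more error and proves the claim.

We obtain laws $P^\circ_u$ for $u\in\{0,1\}^{N_0}$, all mixed in the same order, such that
$$\tau:=\mathrm{TV}\Big(\text{law of }(\Phi(Y),Y)\text{ under }Q^\circ,\ \ 2^{-N_0}P_u^\circ(y)\Big)\ \text{ is negligible.} \tag{5}$$

A *table* consists of a uniform string $u$ and one rate for each node and each value of its predecessors in the reversed block order. Given $u$, draw these rates independently from the corresponding mixing laws of $P_u^\circ$. A fixed table defines a Poisson DAG model. A sample uses each entry at most once, so averaging over the rates gives $P_u^\circ$.

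**Step 3: removing the hidden variable.** Add a key $Z$ of at least $K^2$ independent $f_m$ nodes. Under the candidate $Q$, the vector $Y\sim Q^\circ$ is independent of $Z$.

For the alternative, draw an independent table $\psi(z)$, with string $u_z$, for each key value $z$. Under $P_\psi$, generate $Z$ first and then generate $Y$ from the table $\psi(Z)$. For each fixed $\psi$, this is a Poisson DAG model with no hidden variables.

Consider the event $\{\Phi(Y)=u_Z\}$. By (5), its probability under $Q$ is at most $2^{-N_0}+\tau$ for every $\psi$. Its probability under $P_\psi$ is at least $1-\tau$ on average over $\psi$. Hence $\mathrm{TV}(P_\psi,Q)\to1$ in probability as $K\to\infty$.

On the other hand, samples with distinct keys use independent tables. Thus
$$\mathrm{TV}\big(\mathbb E_\psi P_\psi^{\otimes n},\,Q^{\otimes n}\big)\le n\tau+n^2e^{-cK^2}.$$
This tends to zero for $n\le K^{K/2}$, so no test with that many samples meets the definition of $n^*$.

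The construction fits in $S^C$ nodes, and spare nodes can join the key. Choose $K$ to be the largest power of two with $S^C\le p$. If $a>0$, then $K\asymp\log p$, so $\log n^*\ge c\log p\log\log p$. If $a=0$, then $S=K^3$ and $K\ge p^c$. This proves Theorem 4.3.

For Corollary 4.4, let $U$ be a single table, independent of the key. By (5), the resulting law is within $\tau\le p^{-c\log\log p}$ of $Q$. Also $\Phi(Y)$ recovers the table's uniform $N_0$-bit string with probability at least $1-\tau$, so Fano's inequality gives $I(U;X)\ge1$.

Conversely, apply Theorem 4.2 with $\varepsilon=1$. It distinguishes any $Q$ from any model with $I(U;X)\ge1$, with both error probabilities at most $0.1$, from $n=p^{O(\log\log p)}$ samples. Hence $n\,\mathrm{TV}(P,Q)\ge0.8$. ∎

### C.1 Proof of Proposition C.1

Take $\alpha,\beta,\gamma$ from Proposition B.1, and note that $4r/S\le\gamma\le C$. Put $J=\lceil K^2/\gamma^2\rceil$ and $N_0=J\log_2K$. Both are moderate, and $N_0\ge K$ for large $K$. The move has length $J$.

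States outside the pool emit $f_m^{\otimes J}$ and do not change. A pool state reads its first $N_0$ bits as $z\in\{1,\dots,K\}^J$ and emits $\bigotimes_if_{\alpha_{z_i}}$. It carries its other bits along. Conditionally on the pool, $(z,x)$ has law
$$A(z,x)=K^{-J}\prod_if_{\alpha_{z_i}}(x_i).$$
It suffices to find a deterministic map $(z,x)\mapsto(z',e)$, with $e\in\{0,1\}$, under which $(z',e,x)$ is negligibly far from
$$B(z',e,x)=\tfrac12K^{-J}\prod_if_{\beta_{z'_i}}(x_i).$$
Indeed, under $B$ the pair $(z',e)$ is a uniform string of $N_0+1$ bits, and given this pair, $x$ is pure. By Proposition B.1, the $x$-marginals of $A$ and $B$ are negligibly far apart.

Let $\bar a$ be the average of $\phi(\alpha_l)-\alpha_l$. Under $A$, the variables $x_i\log\alpha_{z_i}-\alpha_{z_i}$ are i.i.d. with mean $\bar a$. Under $B$, the variables $x_i\log\beta_{z'_i}-\beta_{z'_i}$ are i.i.d. with mean $\bar a+\gamma$. Here $0\log0=0$.

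These variables are uniformly subexponential. Indeed, for $Y\sim f_\lambda$ with $0<\lambda\le b$ and $|t|\le1$,
$$\mathbb Ee^{tY\log\lambda}=e^{\lambda^{1+t}-\lambda}\le C.$$
By Bernstein's inequality, each of the two sums is within $J\gamma/3$ of its mean, except with negligible probability $2e^{-cJ\gamma^2}$.

Define
$$t(x)=\frac{K^{-J}e^{J(\bar a+\gamma/3)}}{\prod_ix_i!},\qquad \epsilon_0=2e^{-J\gamma/3},$$
and note that $\epsilon_0$ is negligible. Call an atom of $A$ *light* if its mass is at most $t(x)$. Call an atom of $B$ *heavy* if its mass is at least $t(x)/\epsilon_0$. We have just shown that light atoms carry all but a negligible part of $A$, and heavy atoms carry all but a negligible part of $B$.

For each $x$, assign the light atoms above $x$ greedily to the heavy atoms above $x$, never exceeding the mass of a heavy atom. Either every light atom is placed, or every heavy atom is filled to within $t(x)$. The mass placed is therefore at least
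$$\min\{A(\text{light},x),\ (1-\epsilon_0)B(\text{heavy},x)\}.$$
Since the $x$-marginals are negligibly far apart, the sum of these minima is one minus a negligible quantity. Assign the remaining atoms arbitrarily. The image of $A$ is then negligibly far from $B$. ∎

### C.2 Proof of Proposition C.2

Put
$$\eta=\xi K^{-10},\qquad \kappa=\eta^2K^8,\qquad T=\lceil K^2/\eta^2\rceil .$$
Then $T$ is moderate and $T\kappa^2\le2\xi^2/K^2$. The move has length $T$. All its rates lie in $I=[m,m+1/K]$, which is contained in $[a,b]$ for large $K$. Primes on $f_\lambda$ denote derivatives in $\lambda$.

**(a) A pure law with two components.** For $v\in(0,1)$, let
$$d_v=\frac{f_{m+\eta v}-(1-v)f_m}{v}.$$
This is a positive probability mass function, since $f_{m+\eta v}/f_m\ge e^{-\eta v}>1-v$. For $x\in\mathbb N^T$, define
$$v_0=\theta,\qquad v_t=\frac{v_{t-1}\,d_{v_{t-1}}(x_t)}{f_{m+\eta v_{t-1}}(x_t)}\in(0,1).$$
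Set
$$Q_*(x)=\prod_tf_{m+\eta v_{t-1}}(x_t),\qquad D(x)=\prod_td_{v_{t-1}}(x_t),\qquad M=f_m^{\otimes T}.$$
The law $Q_*$ is pure. By telescoping, $v_TQ_*=\theta D$ and $(1-v_T)Q_*=(1-\theta)M$. Hence
$$Q_*=(1-\theta)M+\theta D. \tag{6}$$
The error formula for linear interpolation gives
$$d_v=f_{m+\eta}-\int f''_\lambda\,d\omega_v(\lambda), \tag{7}$$
where $\omega_v$ is a positive measure on $[m,m+\eta]$ of mass $\eta^2(1-v)/2$.

The law $D$ need not be mixed. The pool will supply the overdispersion that it lacks.

**(b) A mixed law close to $D$.** Let $u_1,\dots,u_K$ be the roots of the $K$th Chebyshev polynomial on $I$. Put
$$\bar f=(1-\kappa)f_{m+\eta}+\frac\kappa K\sum_lf_{u_l},\qquad R=\bar f^{\otimes T},\qquad \Lambda_t=\prod_{i\le t}\frac{d_{v_{i-1}}(x_i)}{\bar f(x_i)}.$$
We claim that the event
$$\mathcal G=\Big\{\max_t|\log\Lambda_t|\le\xi/10\Big\}$$
fails with negligible probability under both $R$ and $D$.

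For counts $y\le K$ and rates $\lambda,\lambda'\in I$, we have $f_\lambda(y)\le Cf_{\lambda'}(y)$ and $|f''_\lambda(y)|\le CK^2f_\lambda(y)$. By (7),
$$|d_v(y)/\bar f(y)-1|\le C\kappa\qquad(y\le K).$$
Both $\bar f$ and $d_v$ give negligible mass to $\{y>K\}$. For $d_v$ this follows from (7) and $f''_\lambda(y)=f_\lambda(y-2)-2f_\lambda(y-1)+f_\lambda(y)$.

Consider the truncated increments $\mathbf 1\{x_t\le K\}\log(\Lambda_t/\Lambda_{t-1})$. They are bounded by $C\kappa$. Under either law, their conditional means equal
$$\sum_{y\le K}\big(d_{v_{t-1}}(y)-\bar f(y)\big)+O(\kappa^2),$$
and the sum in this display is negligible in absolute value. The total drift over $T$ steps is therefore $o(\xi)$. By the maximal Azuma inequality, the martingale part exceeds $\xi/20$ in absolute value with probability at most
$$2e^{-c\xi^2/(T\kappa^2)}\le2e^{-cK^2}.$$
Truncation occurs with negligible probability, so the claim follows.

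Next let $\mathcal L=\{x:\sum_tx_t\le T(m+\eta/2)\}$. The mean of $\bar f$ is at least $m+3\eta/4$. Bernstein's inequality gives $M(\mathcal L^c)+R(\mathcal L)\le2e^{-cT\eta^2}$. Also $D(\mathcal L)\le2R(\mathcal L)+D(\mathcal G^c)$. Thus
$$M(\mathcal L^c)\ \text{ and }\ D(\mathcal L)\ \text{ are negligible.} \tag{8}$$

**(c) Blending $D$ with $R$ gives an almost mixed law.** Let
$$\bar R=\frac{\delta R+\theta wD}{\delta+\theta w}.$$
Under $\bar R$, the conditional law of coordinate $t$ is $(1-q)\bar f+q\,d_v$, where $v=v_{t-1}$ and
$$q=\frac{\theta w\Lambda_{t-1}}{\delta+\theta w\Lambda_{t-1}}.$$
Since $\theta w\le\delta$, we have $q\le2/3$ whenever $\Lambda_{t-1}\le2$.

Let $L_1,\dots,L_K$ be the Lagrange basis for $u_1,\dots,u_K$. In terms of the Chebyshev polynomials $\mathsf T_i$ on $I$,
$$L_l=\frac1K\Big(1+2\sum_{i=1}^{K-1}\mathsf T_i(u_l)\mathsf T_i\Big),$$
so $|L_l|\le2$ on $I$. Markov's polynomial inequality states that $\|L'\|_\infty\le2(\deg L)^2\|L\|_\infty/|I|$. Applying it twice gives $|L_l''|\le8K^6$.

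The formula $\psi''(\lambda)=\sum_lL_l''(\lambda)\psi(u_l)$ is exact for polynomials $\psi$ of degree below $K$. Expanding $f_\lambda$ around $m$ and using (4), we get, for $\lambda\in I$,
$$\Big\|f_\lambda''-\sum_lL_l''(\lambda)f_{u_l}\Big\|_1\le\frac{2^K}{(K-2)!}+8K^7\frac{2^K}{K!},$$
which is negligible.

By (7), the conditional law is therefore negligibly far from
$$\big(1-(1-q)\kappa\big)f_{m+\eta}+\sum_l\Big(\frac{(1-q)\kappa}K-q\int L_l''\,d\omega_v\Big)f_{u_l}. \tag{9}$$
The coefficients sum to one, because $\sum_lL_l''=0$. If $q\le2/3$, they are nonnegative, since each coefficient in the sum is at least $\eta^2K^7/3-4\eta^2K^6$.

Define $\tilde R$ by using (9) when $\Lambda_{t-1}\le2$, and $f_m$ otherwise. Then $\tilde R$ is mixed. Coupling one coordinate at a time and using (b), we find that $\mathrm{TV}(\bar R,\tilde R)$ is negligible.

**(d) The move.** A state $s\in\mathcal A$ emits $Q_*$. It becomes $(s,0)$ if $x\in\mathcal L$, and $(s,1)$ otherwise. By (6) and (8), up to negligible total error, this puts the measure $(1-\theta)\sigma(s)M$ on $(s,0)$ and the measure $\theta\sigma(s)D$ on $(s,1)$.

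The pool chooses its rates at random so as to emit $R$. It then passes to $(s,1)$, for a uniform $s\in\mathcal A$, with probability
$$\zeta(x)=\mathbf 1_{\mathcal G}(x)\,\frac{\theta w}{\delta}\cdot\frac{(1+\xi)\bar R(x)-D(x)}{R(x)}.$$
Otherwise it remains in the pool. On $\mathcal G$, both $D/R$ and $\bar R/R$ lie in $[e^{-\xi/10},e^{\xi/10}]$. Hence $0\le\zeta\le2\xi\le1$.

All these random choices are read from the pool state's own bits. We use $K\log_2K$ bits for each of the $T$ rates and for the decision to leave, so the rounding errors are negligible. At most $N_0$ further bits choose $s$. Thus
$$\ell=(T+1)K\log_2K+N_0$$
bits suffice. Given the state, the emitted law is pure and the update is deterministic. The $N$ unused bits remain uniform and independent of the block and the decision. They form the new pool.

All other states emit $M$ and do not change.

Up to negligible total error, the resulting joint law of the new state and the block is as follows.

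- On $(s,0)$ it is $(1-\theta)\sigma(s)M$.
- On $(s,1)$ it is $\theta\sigma(s)D+\frac{\sigma(s)}w\delta\zeta R$, which on $\mathcal G$ equals $(1+\xi)\theta\sigma(s)\bar R$.
- On the pool it is $\delta(1-\zeta)R$, which on $\mathcal G$ equals $(\delta-\xi\theta w)\bar R$. This is divided equally among the $2^N$ strings.

Replacing $\bar R$ by $\tilde R$ gives the required masses, with a mixed law conditionally on every new state. ∎

## D Proof of Theorem 4.5

**(i)** Let
$$V=\sum_j\big[(X_j-g_j)^2-X_j\big],\qquad W=\sum_j(\lambda_j-g_j)^2.$$
Under a common ordering, $V-W$ is a sum of martingale differences with total variance at most $Cp$. Since $0\le W\le b^2p$,
$$\mathbb EV=\mathbb EW,\qquad \mathrm{Var}(V)\le Cp(1+\mathbb EW).$$
Under $Q$ we have $W=0$. Under an alternative, we use the chain rule, the bound $\mathrm{KL}(f_\lambda\|f_g)\le(\lambda-g)^2/a$ and Pinsker's inequality to get $\mathbb EW\ge2a\varepsilon^2$. By Chebyshev's inequality, thresholding the sample mean of $V$ at $a\varepsilon^2$ succeeds with $O(p/\varepsilon^4)$ samples.

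For the lower bound, take $Q=f_m^{\otimes p}$, and let the first $\lceil p/2\rceil$ nodes form a key $Z$. Under the alternative, give each other node the rate $m+A\psi_j(Z)/\sqrt p$. Here $A$ is a constant and the $\psi_j(z)$ are independent random signs.

For every $\psi$, the statistic $\sum_j\psi_j(Z)(X_j-m)$ has mean $0$ under $Q$ and mean $A\lfloor p/2\rfloor/\sqrt p$ under $P_\psi$. Its variance is at most $bp$ under both. So $\mathrm{TV}(P_\psi,Q)\ge\varepsilon$ for a large enough $A=A(\varepsilon,b)$.

On the other hand,
$$\chi^2\big(\tfrac12f_{m+t}+\tfrac12f_{m-t}\,\big\|\,f_m\big)=\cosh(t^2/m)-1=O(t^4).$$
Samples with distinct keys use independent signs, so
$$\mathrm{TV}\big(\mathbb E_\psi P_\psi^{\otimes n},Q^{\otimes n}\big)\le CA^2\sqrt{n/p}+n^2e^{-cp}.$$
Hence $n=\Omega(p)$ is necessary.

**(ii)** For $P\in\mathcal P_p$ we have $\Delta_p=\mathrm{KL}(P\|Q)$, so Theorem 4.2 gives the upper bound.

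For the lower bound, use the same $Q$ and key as in (i). Let $K$ be the largest integer with $\lfloor p/2\rfloor\,r/(K^3\rho^K)\ge\varepsilon$. Then $K=(1+o(1))\log p/\log\rho$.

Define two priors on $\mathcal P_p$. For each key value and each non-key node, draw a rate independently and uniformly from a list of Proposition B.1. The first prior uses $\alpha$ and the second uses $\beta$.

Since $\mathrm{KL}(f_\lambda\|f_m)-\phi(\lambda)$ is affine in $\lambda$, the prior means of $\mathrm{KL}(P\|Q)$ differ by $\lfloor p/2\rfloor\gamma\ge4\varepsilon$. The prior variances are at most $Cp\sum_z\Pr(Z=z)^2$, which tends to zero. An estimator of accuracy $\varepsilon$ therefore distinguishes the priors.

However, the two laws of $n$ samples are within TV distance
$$np\,\frac{(2r)^K}{K!}+2n^2e^{-cp}.$$
So any fixed success probability above $1/2$ requires $\log n\ge K\log K-O(K)$, which is the claimed bound.

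Finally, $H(P)=-\mathbb E\log Q(X)-\mathrm{KL}(P\|Q)$. The first term can be estimated to any fixed accuracy and confidence from $O(p^2)$ samples. Both bounds therefore transfer to the entropy. ∎
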